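# Efficient Recurrent Events Analysis With Covariates Measured at Informative Clinical Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electronic health records contain a time-dependent covariate only at the times when a patient is seen, and those times are related to the patient's health. For the proportional rate model of recurrent events, Sun, McCulloch, Marr and Huang (2021) corrected the resulting bias by inverse-rate weighting and kernel smoothing. They proved root-$n$ normality under visiting at random and smoothness conditions. We strengthen their theorem in three ways. First, we derive the semiparametric efficiency bound for their model and construct an estimator that attains it. Its asymptotic variance never exceeds theirs and can be smaller by an arbitrarily large factor. Second, the baseline rates may be any bounded measurable functions. Third, the visit rate may depend on the current, unobserved covariate value. We give identification conditions for this case and show that the local one is necessary for regular estimation.

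## 1 Introduction

Cohorts assembled from electronic health records (EHRs) are widely used to study events that recur, such as infections after a transplant. The risk factors of interest often change over time, but they are recorded only at clinical visits. Patients who are doing poorly tend to be seen more often, so the recorded values do not represent the cohort at risk.

The proportional rate model (Lin et al., 2000) leaves the dependence among a patient's events unspecified. Its score equation involves the covariates of everyone at risk at each event time. Cao et al. (2015), for survival data, and Li et al. (2016), for recurrent events, replaced the missing values by kernel smoothing over noninformative visits. Sun, McCulloch, Marr and Huang (2021), hereafter SMMH, let the rate of non-event visits follow a Cox-type model in the observed history, under an assumption called visiting at random (VAR). Their Theorem 3.1 establishes root-$n$ normality of a weighted kernel estimator. It requires a positive baseline visit rate, two bounded time derivatives of that rate and of certain covariate moments, and an event rate of bounded variation. They did not study efficiency, and they left general methods for visiting not at random (VNAR) to future work.

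Related work has extended kernel smoothing to additive and additive-multiplicative rate models (Lyu et al., 2021a,b). For longitudinal outcomes, Smith et al. (2022) and Yiu and Su (2023) treat the effect of the current value on visiting as a fixed sensitivity parameter. Cortese and Scheike (2026) study efficient marginal regression for recurrent events with fully observed baseline covariates. To our knowledge, neither the efficiency bound nor an efficient estimator was available for the SMMH model.

In this article, we obtain both, in a larger model that needs neither smooth baselines nor VAR. The main difficulty is the lower bound. The model restricts only marginal rates, so the likelihood does not factor and the usual theory of coarsening at random does not apply. For patients with bounded visit intensities, we characterize all influence functions by constructing submodels that satisfy the rate restrictions exactly.

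Several ingredients are borrowed. Pairwise comparisons that cancel a nuisance function go back to Mantel and Haenszel (1959); see Honoré and Powell (2005) and, for point processes with a common baseline, Hessellund et al. (2022). Combining infinitely many moment conditions to reach efficiency follows Chamberlain (1987), and our regularization is that of Carrasco and Florens (2000). Our equations for the visit model are balancing conditions like those of Yiu and Su (2023), used with instruments as in Wang et al. (2014). The fixed-point problem in Lemma A.2 resembles the calibration of local intensity models (Alfonsi et al., 2016).

Section 2 describes the models and a class of estimating functions. Section 3 gives the estimator and the main theorems, Section 4 quantifies the gain in efficiency, and Section 5 discusses limitations. Regularity conditions and proofs are in the Appendix.

## 2 Model Setup

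We consider $n$ independent patients followed on $(0,\tau]$. Each visit is either an event visit or a non-event visit, and no two visits of a patient coincide. Let $C$ be the censoring time, $R(t)=1\{C\ge t\}$ and $r(t)=E R(t)$. We write $E_t$ for expectation given $R(t)=1$. Time integrals run over $(0,\tau]$, and the argument $t$ is often omitted.

### 2.1 The recurrent event outcome model

Let $N(t)$ and $O(t)$ count the event and non-event visits up to $t\wedge C$. We observe baseline variables, $C\wedge\tau$, the times and types of the visits, and the covariate vector $Z(t)\in\mathbb R^p$ at each visit. The outcome model is

$$E_t\{dN(t)\mid Z(t)\}=\exp\{\beta_0^\top Z(t)\}\,\mu_0(t)\,dt, \tag{2.1}$$

with $\mu_0$ unspecified.

### 2.2 The non-event visit time model

Let $H(t)$ be a prespecified vector computed from $t$, the baseline variables and the records made strictly before $t$. It includes any component of $Z$ that is a baseline variable. Let $V(t)$ be a known function of $\{t,Z(t),H(t)\}$. We assume

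$$E_t\{dO(t)\mid Z(t),H(t)\}=\exp\{\theta_0^\top V(t)\}\,\lambda_0(t)\,dt, \tag{2.2}$$

with $\lambda_0$ unspecified. The parameter is $\eta=(\beta,\theta)\in\mathbb R^d$.

VAR holds when $V(t)$ depends only on $\{t,H(t)\}$. The SMMH model is the case $V=H=X$, where $X(t)$ is their summary of the observed history. Appending baseline components of $Z$ to $H$ does not change that model.

SMMH state their models for uncensored processes and add independent censoring, which gives (2.1) and (2.2). Conversely, one recovers their formulation by continuing $N$ and $O$ after $C$ with intensities equal to the model rates.

### 2.3 A class of estimating functions

Define

$$dM_1=e^{-\beta_0^\top Z}dN-R\mu_0\,dt,\qquad dM_2=e^{-\theta_0^\top V}dO-R\lambda_0\,dt.$$

For a pair $w=(w_1,w_2)$, with $w_1$ a function of $(t,Z(t))$ and $w_2$ a function of $(t,Z(t),H(t))$, put

$$J(w)=\int w_1\,dM_1+\int w_2\,dM_2,\qquad \Gamma(w)=E\int R\,\big(\mu_0w_1Z^\top,\ \lambda_0w_2V^\top\big)\,dt.$$

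The two models say exactly that $EJ(w)=0$ for all bounded $w$. In general $J(w)$ involves unobserved covariate values. These cancel for $w_{a,c}=(\lambda_0a,\ c-\mu_0a)$, where $a=a(t,Z(t))$ and $c=c(t,H(t))$:

$$J(w_{a,c})=\int a\,\big(\lambda_0e^{-\beta_0^\top Z}dN-\mu_0e^{-\theta_0^\top V}dO\big)+\int c\,dM_2. \tag{2.3}$$

Call a function *centered* if its $E_t$-mean is zero for almost every $t$. Define

$$\mathcal I=\{J(w_{a,c}):\ a,c\text{ bounded, centered and }\mathbb R^d\text{-valued},\ \Gamma(w_{a,c})=I_d\}.$$

Let $\varphi$ be the element of smallest norm in the $L^2$ closure $\bar{\mathcal I}$. Put $\Sigma=E\varphi\varphi^\top$, and let $\Sigma_\beta$ be its $\beta$-block. The coordinates of an element of $\mathcal I$ can be varied separately, so orthogonal projection gives $\operatorname{var}\phi=\Sigma+\operatorname{var}(\phi-\varphi)$ for all $\phi\in\bar{\mathcal I}$.

The SMMH estimator corresponds to one element of $\mathcal I$. Take

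$$a=\frac{e^{\beta_0^\top Z}}{\lambda_0}\Big\{Z-\frac{E_t(Ze^{\beta_0^\top Z})}{E_t(e^{\beta_0^\top Z})}\Big\},\qquad c=e^{\theta_0^\top X}\Big\{X-\frac{E_t(Xe^{\theta_0^\top X})}{E_t(e^{\theta_0^\top X})}\Big\},$$

and stack $w_{a,0}$ and $w_{0,c}$ into $w$. Then $\Gamma(w)^{-1}J(w)$ is the influence function derived in their Appendix, once a factor $1/s^{(0)}$ dropped from one term of the arXiv version is restored. Their asymptotic variance therefore satisfies $\Sigma_{\rm SMMH}\succeq\Sigma_\beta$.

## 3 Model Estimation

### 3.1 The proposed estimator

Let $F(t,z)$ and $G(t,x)$ be bounded measurable maps into two orthogonal subspaces of a separable Hilbert space $\mathbb F$, with $F$ Lipschitz. We require each map to be *separating*: the only finite signed measure against which it integrates to zero is the zero measure.

One choice sends $y$ to the function $\omega\mapsto\cos(\omega^\top y)+\sin(\omega^\top y)$ in $L^2$ of a standard normal law. It is separating by uniqueness of Fourier transforms. Its inner products are $\exp(-|y-y'|^2/2)$, so the operator calculations below reduce to finite matrices.

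Write $F_i(t)=F\{t,Z_i(t)\}$ and $G_i(t)=G\{t,H_i(t)\}$. Divide $(0,\tau]$ into cells of equal length $h$. Let $K_h(t,s)=1/h$ if $t$ and $s$ share a cell, and $K_h(t,s)=0$ otherwise. For $i\neq j$ define

$$\begin{aligned}k_{ij}(\eta)={}&\iint K_h(t,s)\{F_i(t)-F_j(s)\}\,e^{-\beta^\top Z_i(t)-\theta^\top V_j(s)}\,dN_i(t)\,dO_j(s)\\&+\int R_i(s)\{G_j(s)-G_i(s)\}\,e^{-\theta^\top V_j(s)}\,dO_j(s),\end{aligned}$$

and let $U_n(\eta)=\{n(n-1)\}^{-1}\sum_{i\ne j}k_{ij}(\eta)$. The first term compares an event visit with another patient's non-event visits at nearby times. The second compares a visiting patient with the others at risk. Neither term has an estimated denominator.

Estimation proceeds in two steps. First, let $\tilde\eta$ minimize $\|U_n(\eta)\|$ over a compact parameter set $\Theta$, and compute

$$\hat D=-\partial_\eta U_n(\tilde\eta),\qquad \hat\psi_i=\frac1{n-1}\sum_{j\ne i}\{k_{ij}(\tilde\eta)+k_{ji}(\tilde\eta)\},\qquad \hat\Omega=\frac1n\sum_i\hat\psi_i\otimes\hat\psi_i .$$

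Second, for a ridge parameter $\rho>0$, set

$$\hat B=\{\hat D^*(\hat\Omega+\rho)^{-1}\hat D\}^{-1}\hat D^*(\hat\Omega+\rho)^{-1},\qquad \hat\eta=\tilde\eta+\hat BU_n(\tilde\eta),\qquad \hat\Sigma=\hat B\hat\Omega\hat B^*.$$

Here $*$ denotes the adjoint. The choice $h\asymp n^{-3/5}$, $\rho\asymp n^{-1/20}$ is valid at every law covered by the next theorem.

**Theorem 3.1.** *Assume (2.1), (2.2) and conditions (C1)–(C4) in the Appendix.*

*(i) There are nonrandom matrices $\Sigma_n$ such that the Lévy–Prokhorov distance between the law of $\sqrt n(\hat\eta-\eta_0)$ and $N(0,\Sigma_n)$ tends to zero. Moreover, $\hat\Sigma-\Sigma_n\to0$ in probability, and $\limsup_n x^\top\Sigma_nx\le x^\top\Sigma x$ for every $x$.*

*(ii) Suppose also that either (C5) holds or $\mu_0$ and $\lambda_0$ have bounded variation. Then $\Sigma_n\to\Sigma$ and*

$$\sqrt n(\hat\eta-\eta_0)=n^{-1/2}\sum_{i=1}^n\varphi_i+o_p(1)\ \xrightarrow{d}\ N(0,\Sigma).$$

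Part (i) allows baselines that are discontinuous everywhere or vanish on intervals, as well as unbounded numbers of visits. The history process needs no path regularity.

The SMMH conditions, together with the nonsingularity of the two derivative matrices inverted in their proof, imply (C1)–(C3). They also imply that both baselines have bounded variation. Part (ii) therefore applies whenever their theorem does, and it gives $\Sigma_\beta\preceq\Sigma_{\rm SMMH}$.

### 3.2 The efficiency bound

A *regular submodel* is a family of observed-data laws $P_\epsilon$ with two properties.

- It passes through the true law at $\epsilon=0$ and is differentiable there in quadratic mean.
- Each $P_\epsilon$ is generated by a full-data law that satisfies (C1) and (C2) uniformly in $\epsilon$, and satisfies (2.1)–(2.2) with parameters $\eta_\epsilon=\eta_0+\epsilon\dot\eta$, $\mu_0e^{\epsilon\dot\mu}$ and $\lambda_0e^{\epsilon\dot\lambda}$. Here $\dot\mu$ and $\dot\lambda$ are bounded functions of time.

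An estimator is *regular* if its $\sqrt n$-scaled error under $P_{1/\sqrt n}$ has the same limit law along every regular submodel.

**Theorem 3.2.** *Assume (2.1), (2.2), (C1), (C2) and (C5).*

*(i) If (C3) and (C4) hold, then $\varphi$ is the efficient influence function and $\hat\eta$ is regular. The limit law of any regular estimator of $\beta_0$ is the convolution of $N(0,\Sigma_\beta)$ with another law. Thus $\hat\beta$ is semiparametrically efficient.*

*(ii) If a nonzero vector $(u,v)$ violates (C3a), then $\gamma^\top\eta_0$ has no regular estimator for any $\gamma$ with $\gamma^\top(u,v)\ne0$.*

Condition (C5) allows bounded frailties and self-excitation. It does not require the intensities to equal the marginal rates. Its requirement that $H$ be a step process is met by baseline variables, last recorded values, visit counts and the time of the last visit. The time elapsed since the last visit can then enter through $V$.

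### 3.3 Estimation when VAR is violated

Neither theorem assumes VAR. If $V=Z$ and $H$ is constant, as in the first VNAR scenario of SMMH without baseline covariates, then every pair with $u=v$ violates (C3a). Theorem 3.2(ii) shows that no regular estimator can remove the bias they found there. The situation changes when the visit model also conditions on the last recorded value.

**Proposition 3.3.** *Let $Z(t)=(Z_b,W(t))$, where $Z_b$ and $W(0)$ are recorded at entry. Let $X(t)$ be the last value of $W$ recorded before $t$, and take $H=(Z_b,X)$ and $V=(Z_b,X,W)$. Assume (C1), (C2), $\eta_0\in\Theta$, and the following.*

1. *$C>0$, $W(0+)=W(0)$, $\operatorname{var}Z(0)$ is nonsingular, and $\mu_0\lambda_0>0$ almost everywhere.*
2. *For a set of times $t$ of positive measure, among patients at risk, $W(t)$ lies in the support of $X(t)$, and its conditional law given $X(t)$ is bounded below by a measure $\nu_t$ not concentrated on a hyperplane.*

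*Then (C3) holds.*

For a binary marker, the second assumption says that all four combinations of last recorded and current values occur. Every covariate may then affect both kinds of visit, and $\beta_0$ is still estimated at the root-$n$ rate.

## 4 An Efficiency Comparison

Let $\tau=1$ and $\beta_0=0$, with no censoring and no covariates in the visit model. Let $Z(t)$ be a fair random sign until time $1/2$ and an independent fair sign afterwards. Suppose $N$ and $O$ are Poisson processes, independent of each other and of $Z$. Then

$$\operatorname{var}J(w_{a,0})=\int\mu_0\lambda_0(\mu_0+\lambda_0)\,E a^2\,dt,\qquad \Gamma(w_{a,0})=\int\mu_0\lambda_0\,E(aZ)\,dt .$$

SMMH use $a=Z/\lambda_0$, whereas the Cauchy–Schwarz inequality shows that $a=Z/(\mu_0+\lambda_0)$ is optimal. Hence

$$\Sigma_{\rm SMMH}=\frac{\int(\mu_0+\mu_0^2/\lambda_0)\,dt}{(\int\mu_0\,dt)^2},\qquad \Sigma_\beta=\Big(\int\frac{\mu_0\lambda_0}{\mu_0+\lambda_0}\,dt\Big)^{-1}.$$

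Take $\mu_0=1/2$ and $\lambda_0(t)=\delta+(1-t)^2$ with $0<\delta\le1/2$, so that monitoring tapers off during follow-up. Then $\Sigma_{\rm SMMH}=2+\delta^{-1/2}\arctan(\delta^{-1/2})$. This equals $16.7$ at $\delta=0.01$ and diverges as $\delta\to0$. In contrast, $\Sigma_\beta<6.2$ for every $\delta$.

The gap persists with bounded counts, as SMMH assume. If $N$ and $O$ have the same rates but at most one point each, $\operatorname{var}J(w_{a,0})$ decreases by $2E(\int a\mu_0\lambda_0\,dt)^2$. Then $\Sigma_{\rm SMMH}$ falls by at most 2 and $\Sigma_\beta$ does not increase. The variance ratio is thus unbounded over laws that satisfy all of their conditions.

## 5 Discussion

We have shown that the SMMH model admits an efficient estimator that uses no smoothness of the baselines, and that the same estimator covers a log-linear form of VNAR.

The visit model must still be correctly specified. The bound concerns the model defined by marginal rates, and further assumptions, such as a model for the covariate paths, could lower it. We proved the bound under (C5), and we proved necessity only for the local condition (C3a), not for its global counterpart (C3b). All results are asymptotic. We have not studied finite-sample performance or data-driven choices of $h$ and $\rho$.

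## APPENDIX

The regularity conditions are as follows.

- **(C1)** Patients are independent and identically distributed, $r(\tau)>0$, and $\Xi=1+N(\tau)+O(\tau)$ has a finite fourth moment.
- **(C2)** $Z$ and $V$ are bounded. The paths of $Z$ are left-continuous, and their total variation has finite mean. The functions $\mu_0$ and $\lambda_0$ are bounded and measurable.
- **(C3)** $\eta_0\in\Theta$, a compact set. For each of **(a)** $\chi(x)=x$ and **(b)** $\chi(x)=e^x$, only $(u,v)=0$ has both of the following properties:
  - $E_t\{\chi(v^\top V)\mid H(t)\}$ is nonrandom for almost every $t$ with $\lambda_0(t)>0$;
  - $E_t\{\chi(v^\top V-u^\top Z)\mid Z(t)\}$ is nonrandom for almost every $t$ with $\mu_0(t)\lambda_0(t)>0$.
- **(C4)** $\rho\to0$, $nh^2/\rho\to0$ and $nh^{4/3}\rho^3\to\infty$.
- **(C5)** $\mu_0$ and $\lambda_0$ are bounded away from zero, and $H$ is a step process with finitely many jumps. For some filtration $(\mathcal F_t)$ making $Z$, $H$ and $R$ predictable, $N$ and $O$ have bounded intensities $\ell_1$ and $\ell_2$.

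Under VAR, both parts of (C3) reduce to the absence of collinearity in $V$ and in $Z$.

We write $\lesssim$ for inequality up to a constant. Let $\mathcal L_\kappa$ be the space of pairs $w$ with norm $\|w\|_\kappa^\kappa=E\int R(|w_1|^\kappa+|w_2|^\kappa)\,dt$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathcal L_2$. The rate models and Hölder's inequality give

$$E|J(w)|+|\Gamma(w)|\lesssim\|w\|_1,\qquad |J(w)|\lesssim\Xi\sup|w|,\qquad E|J(w)|^2\lesssim\|w\|_4^2. \tag{A.1}$$

The last bound uses $(\int|w_1|\,dN)^2\le N(\tau)^{3/2}(\int|w_1|^4dN)^{1/2}$. These bounds also hold for $\mathbb F$-valued $w$. For $T\ge0$ we will use

$$ET^2\le(ET)^{2/3}(ET^4)^{1/3}. \tag{A.2}$$

**Lemma A.1.** *Under (C5), $J:\mathcal L_2\to L^2$ is bounded. There is a linear map $\mathcal S$, bounded from $\mathcal L_\kappa$ to the mean-zero variables in $L^\kappa$ for $\kappa=2,4$, such that $E\{\mathcal S(w)J(w')\}=\langle w,w'\rangle$. Consequently $\|w\|_2^2\lesssim EJ(w)^2$.*

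*Proof.* Put $d\tilde M_1=dN-\ell_1dt$ and $d\tilde M_2=dO-\ell_2dt$. These martingales are orthogonal. The processes $\xi_1=e^{-\beta_0^\top Z}\ell_1-R\mu_0$ and $\xi_2=e^{-\theta_0^\top V}\ell_2-R\lambda_0$ are bounded and vanish when $R=0$. We have

$$J(w')=\int w_1'e^{-\beta_0^\top Z}d\tilde M_1+\int w_2'e^{-\theta_0^\top V}d\tilde M_2+\int(w_1'\xi_1+w_2'\xi_2)\,dt,$$

so $J$ is bounded.

Let $L_t(w)=\int_0^t(w_1/\mu_0)\,d\tilde M_1+\int_0^t(w_2/\lambda_0)\,d\tilde M_2$. For $\kappa=2,4$,

$$E|L_t(w)|^\kappa\lesssim\int_0^tE\{R(|w_1|^\kappa+|w_2|^\kappa)\}\,ds.$$

For $\kappa=2$ this is the martingale isometry. For $\kappa=4$, use the Burkholder–Davis–Gundy inequality $EL_t^4\lesssim E[L]_t^2$ and split $[L]$ into a martingale and its compensator.

Define $\mathcal Kw=\big(E_t\{L_t(w)\xi_1\mid Z(t)\},\ E_t\{L_t(w)\xi_2\mid Z(t),H(t)\}\big)$. The rate models give

$$E\{L_\tau(w)J(w')\}=\langle w+\mathcal Kw,w'\rangle .$$

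Iterating the moment bound yields $\|\mathcal K^jw\|_\kappa^\kappa\le K^j\|w\|_\kappa^\kappa/j!$ for a constant $K$. The Neumann series therefore inverts $I+\mathcal K$ on both spaces. Set $\mathcal S(w)=L_\tau\{(I+\mathcal K)^{-1}w\}$. The last assertion follows by taking $w'=w$ and applying the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 3.1

Put $\mathbf a=rF-E(RF)$ and $\mathbf c=rG-E(RG)$, which are bounded and centered. Let $\mu_h$ and $\lambda_h$ be the cell averages of $\mu_0$ and $\lambda_0$. Define

$$\mathbf w=(\lambda_0\mathbf a,\ \mathbf c-\mu_0\mathbf a),\qquad \mathbf w_h=(\lambda_h\mathbf a,\ \mathbf c-\mu_h\mathbf a),$$

and let $D=\Gamma(\mathbf w)$, $D_h=\Gamma(\mathbf w_h)$ and $\Omega_h=E\{J(\mathbf w_h)\otimes J(\mathbf w_h)\}$.

Cell averages of a bounded measurable function converge to it in $L^4$. Hence $D_h\to D$ and $J(\mathbf w_h)\to J(\mathbf w)$ in $L^2$. Write $\epsilon_n=n^{-1/2}h^{-2/3}$. By (C4), $\rho^{-3/2}\epsilon_n\to0$, and eventually $h^{1/3}\le\epsilon_n$.

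**Step 1: the projection of the kernel.** Let $\psi$ be the conditional mean of $k_{12}(\eta_0)+k_{21}(\eta_0)$ given patient 1. Define

$$\mathbf a_\lambda(t)=\int K_h(t,s)\lambda_0(s)\big[r(s)F\{t,Z(t)\}-E(RF)(s)\big]\,ds,$$

define $\mathbf a_\mu$ in the same way with $\mu_0$, and put $\mathbf w^\circ=(\mathbf a_\lambda,\mathbf c-\mathbf a_\mu)$. Applying (2.1) and (2.2) to the other patient gives

$$\psi=J(\mathbf w^\circ)+\int R(\mu_0\mathbf a_\lambda-\lambda_0\mathbf a_\mu)\,dt,\qquad -E\,\partial_\eta k_{12}(\eta_0)=\Gamma(\mathbf w^\circ).$$

By (C2), $r$ and $E(RF)$ have finite variation, and the variation of $R\mathbf a$ has finite mean. The oscillation of a function over the cell containing $t$ has integral at most $h$ times its variation. Therefore $\|\mathbf w^\circ-\mathbf w_h\|_1\lesssim h$, and

$$\int R(\mu_0\mathbf a_\lambda-\lambda_0\mathbf a_\mu)\,dt=\int R\mathbf a\,(\mu_0\lambda_h-\lambda_0\mu_h)\,dt+O(h).$$

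The factor $\mu_0\lambda_h-\lambda_0\mu_h$ integrates to zero on every cell, whatever the baselines are. So the last integral is bounded by a constant times $h$ times the variation of $R\mathbf a$. Thus $E\|\psi-J(\mathbf w_h)\|\lesssim h$. Using $EJ(\mathbf w_h)=0$, (A.1) and (A.2), we obtain

$$\|Ek_{12}(\eta_0)\|\lesssim h,\qquad E\|\psi-J(\mathbf w_h)\|^2\lesssim h^{2/3},\qquad \|E\,\partial_\eta k_{12}(\eta_0)+D_h\|\lesssim h. \tag{A.3}$$

**Step 2: stochastic bounds.** Let $T_{ij}$ be the number of pairs formed by an event visit of $i$ and a non-event visit of $j$ in the same cell. Then $ET_{12}\lesssim h$, and $T_{12}\le N_1(\tau)O_2(\tau)$ has a bounded fourth moment.

On the convex hull of $\Theta$, the kernel $k_{ij}$ and its first two derivatives are bounded by a multiple of $e_{ij}=T_{ij}/h+O_j(\tau)$. By (A.2), $Ee_{12}^2\lesssim h^{-4/3}$. Also $E(e_{12}+e_{21}\mid\text{patient }1)\lesssim\Xi_1$.

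In the Hoeffding decomposition of $U_n(\eta)$ or of its derivative, the linear part is therefore $O_p(n^{-1/2})$. The degenerate part has second moment $O(n^{-2}h^{-4/3})=O(\epsilon_n^2/n)$. With (A.3), this gives

$$\sqrt n\,U_n(\eta_0)=n^{-1/2}\sum_iJ_i(\mathbf w_h)+O_p(\sqrt n\,h+\epsilon_n),\qquad \partial_\eta U_n(\eta_0)=-D_h+O_p(\epsilon_n). \tag{A.4}$$

The first two derivatives of $U_n$ are uniformly $O_p(1)$.

**Step 3: the initial estimator.** Put $(u,v)=\eta_0-\eta$. By Step 2 and the convergence of cell averages, $U_n(\eta)$ converges in probability, uniformly on $\Theta$, to the continuous function

$$\int r^2\mu_0\lambda_0\{E_t(Fe^{u^\top Z})E_t(e^{v^\top V})-E_t(e^{u^\top Z})E_t(Fe^{v^\top V})\}\,dt+\int r^2\lambda_0\operatorname{cov}_t(G,e^{v^\top V})\,dt .$$

The two terms are orthogonal, and $F$ and $G$ are separating. The limit can thus vanish only if $(u,v)$ has both properties in (C3b), that is, only at $\eta_0$. Hence $\tilde\eta$ is consistent. In the same way,

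$$D(u,v)=\int r^2\mu_0\lambda_0\operatorname{cov}_t(F,u^\top Z-v^\top V)\,dt+\int r^2\lambda_0\operatorname{cov}_t(G,v^\top V)\,dt$$

shows that $D$ is injective under (C3a). In particular, $\mathcal I$ contains $(D^*D)^{-1}D^*J(\mathbf w)$ and is nonempty.

We have $\|U_n(\tilde\eta)\|\le\|U_n(\eta_0)\|=O_p(n^{-1/2})$ and $U_n(\tilde\eta)-U_n(\eta_0)=-\{D+o_p(1)\}(\tilde\eta-\eta_0)$. It follows that $\tilde\eta-\eta_0=O_p(n^{-1/2})$, and hence $\hat D-D_h=O_p(\epsilon_n)$.

Next, $n^{-1}\sum_i\|\hat\psi_i-J_i(\mathbf w_h)\|^2=O_p(\epsilon_n^2)$, because it is controlled by three contributions:

- Replacing $\tilde\eta$ by $\eta_0$ costs $O_p(1/n)$, since $(n-1)^{-1}\sum_{j\ne i}(e_{ij}+e_{ji})$ has a bounded second moment.
- Replacing the average over $j$ by its conditional mean costs $O_p(n^{-1}h^{-4/3})$.
- Replacing $\psi$ by $J(\mathbf w_h)$ costs $O_p(h^{2/3})$, by (A.3).

As $J(\mathbf w_h)$ has a bounded fourth moment, we conclude that $\|\hat\Omega-\Omega_h\|=O_p(\epsilon_n)$.

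**Step 4: the estimated weights.** Let $A=\Omega_h+\rho$, $\Lambda=(D_h^*A^{-1}D_h)^{-1}$ and $B_n=\Lambda D_h^*A^{-1}$. Define $\hat\Lambda$ analogously. Since $A$ is bounded and $D_h\to D$, the matrix $\Lambda=B_nAB_n^*$ is bounded. Hence $\|B_n\|\lesssim\rho^{-1/2}$. The same bounds hold in probability for $\hat\Lambda$ and $\hat B$.

The relations $\hat B\hat D=I_d$, $\hat B(\hat\Omega+\rho)=\hat\Lambda\hat D^*$ and $D_h^*A^{-1}(I-D_hB_n)=0$ give

$$\hat B-B_n=\{\hat\Lambda(\hat D-D_h)^*+\hat B(\Omega_h-\hat\Omega)\}A^{-1}(I-D_hB_n)+\hat B(D_h-\hat D)B_n .$$

Because $0\preceq A^{-1}(I-D_hB_n)\preceq A^{-1}$, we get $\|\hat B-B_n\|=O_p(\rho^{-3/2}\epsilon_n)=o_p(1)$.

A Taylor expansion gives $U_n(\tilde\eta)=U_n(\eta_0)-\hat D(\tilde\eta-\eta_0)+O_p(1/n)$. Together with (A.4) and (C4), this yields

$$\sqrt n(\hat\eta-\eta_0)=n^{-1/2}\sum_i\varphi_{n,i}+o_p(1),\qquad \varphi_n=J(B_n\mathbf w_h). \tag{A.5}$$

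The variance $\Sigma_n=B_n\Omega_hB_n^*$ of $\varphi_n$ is bounded, and $E|\varphi_n|^4\lesssim\rho^{-2}=o(n)$. Lyapunov's theorem, applied along subsequences on which $\Sigma_n$ converges, proves the normal approximation.

Finally, $\hat B(\hat\Omega-\Omega_h)\hat B^*=O_p(\epsilon_n/\rho)$ and $(\hat B-B_n)\Omega_h^{1/2}=o_p(1)$. Hence $\hat\Sigma-\Sigma_n=o_p(1)$.

**Step 5: the variance.** Fix $\phi=J(w_{a,c})\in\mathcal I$. By the Hahn–Banach theorem, the linear functionals of a separating map are dense in $L^4$ of any finite measure. We can therefore choose a bounded operator $B:\mathbb F\to\mathbb R^d$ for which $BF$ and $BG$ approximate $a/r$ and $c/r$ in $L^4$. Since $a$ and $c$ are centered, $\|B\mathbf w-w_{a,c}\|_4$ is then arbitrarily small.

The operator $B_n$ minimizes $B'AB'^*$ subject to $B'D_h=I_d$. Comparing it with $(BD_h)^{-1}B$ gives

$$\limsup_n x^\top\Sigma_nx\le\operatorname{var}\{x^\top(BD)^{-1}J(B\mathbf w)\}.$$

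By (A.1), the right side can be made arbitrarily close to $\operatorname{var}(x^\top\phi)$. Letting $\phi\to\varphi$ completes part (i).

For part (ii), it suffices to show that every weak $L^2$ limit point of $\varphi_n$ lies in $\bar{\mathcal I}$. Such a point has norm at most $\|\varphi\|$ by part (i), so it equals $\varphi$. Weak convergence and the norm bound then give $\varphi_n\to\varphi$ in $L^2$, and (A.5) finishes the proof.

Suppose first that the baselines have bounded variation. Then $\|\mathbf w_h-\mathbf w\|_1\lesssim h$. By (A.1), (A.2) and (C4), $B_nD\to I_d$ and $E|\varphi_n-J(B_n\mathbf w)|^2\lesssim h^{2/3}/\rho\to0$. So $\varphi_n$ is within $o(1)$ of $(B_nD)^{-1}J(B_n\mathbf w)\in\mathcal I$. The set $\bar{\mathcal I}$ is closed and convex, hence weakly closed, which proves the claim.

Suppose instead that (C5) holds. By Lemma A.1, $B_n\mathbf w_h$ is bounded in $\mathcal L_2$. Since $\lambda_h$ is bounded away from zero, $B_n\mathbf a$ and $B_n\mathbf c$ are bounded in $L^2$. Along a subsequence they converge weakly to centered functions $a(t,Z)$ and $c(t,H)$.

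The cell averages converge boundedly in measure, so $B_n\mathbf w_h\to w_{a,c}$ weakly. Hence $\varphi_n\to J(w_{a,c})$ weakly, and $\Gamma(w_{a,c})=\lim B_nD_h=I_d$. Truncate and recenter $a$ and $c$, and multiply by the inverse of the resulting $\Gamma$. Because $J$ is bounded on $\mathcal L_2$, this shows that $J(w_{a,c})\in\bar{\mathcal I}$. ∎

### Proof of Theorem 3.2

We need two more lemmas. The first turns a law that nearly satisfies the rate models into one that satisfies them exactly. In it, write $N_1=N$, $N_2=O$, $Y_1=(R,Z)$ and $Y_2=(R,Z,H)$.

**Lemma A.2.** *Suppose that $Y_k$ is predictable and $N_k$ has intensity $\ell_k\le\bar\ell R$, for $k=1,2$. Let $0\le m_k\le\bar\ell R$ be a function of $(t,Y_k(t))$, and put*

$$\delta=\sum_k\int E\,|E(\ell_k\mid Y_k)-m_k|\,dt .$$

*On an event of probability at most $e^{6\bar\ell\tau}\delta$, one can add or delete one visit and censor the patient at that time, so that the altered data have marginal rates exactly $m_k$ among patients at risk.*

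*Proof.* Adjoin independent Poisson processes of rate $\bar\ell$, one for each type, and call their points spare visits. Give every real and spare visit an independent uniform mark, revealed when the visit occurs.

For a stopping time $\sigma$, let $x_k^\sigma(t)=E\{\ell_k(t)\mid Y_k(t),\sigma\ge t\}$, taken as a measurable function of $(t,Y_k(t))$ with values in $[0,\bar\ell]$. The *rule for $\sigma$* uses the marks as follows:

- It keeps a real visit with probability $p(x_k^\sigma)$, where $p(x)=\min(1,m_k/x)$ and $p(0)=1$.
- It promotes a spare visit with probability $(m_k-x_k^\sigma)^+/\bar\ell$.

The resulting process $N_k^\sigma$ has intensity $\ell_kp(x_k^\sigma)+(m_k-x_k^\sigma)^+$. Given $Y_k(t)$ and $\sigma\ge t$, this intensity has mean $m_k$. Thus, for bounded $f$,

$$E\int1\{\sigma\ge t\}f(t,Y_k)\,(dN_k^\sigma-m_k\,dt)=0. \tag{A.6}$$

Set $\sigma_0=\infty$. Let $\sigma_{j+1}$ be the first time at which the rule for $\sigma_j$ deletes or promotes a visit, or $\infty$ if it never does. Put $d_j(t)=P(\sigma_j\ne\sigma_{j+1},\ \sigma_j\wedge\sigma_{j+1}\le t)$. Counting the expected number of deletions and promotions gives $d_0(\tau)\le\delta$.

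For $j\ge1$, the event in $d_j(t)$ requires the rules for $\sigma_j$ and $\sigma_{j-1}$ to disagree on a visit no later than $\sigma_j\wedge t$. Write $x=x_k^{\sigma_j}$ and $x'=x_k^{\sigma_{j-1}}$. Given $Y_k(s)$ and $\sigma_j\ge s$, disagreements of type $k$ occur at mean rate

$$x|p(x)-p(x')|+|(m_k-x)^+-(m_k-x')^+|\le3|x-x'|.$$

Here we used that $xp(x)=\min(x,m_k)$ is 1-Lipschitz. Moreover,

$$P(\sigma_j\ge s\mid Y_k)(x-x')=E\big[(1\{\sigma_j\ge s\}-1\{\sigma_{j-1}\ge s\})(\ell_k-x')\mid Y_k\big],$$

so $E(1\{\sigma_j\ge s\}|x-x'|)\le\bar\ell\,d_{j-1}(s)$. Hence $d_j(t)\le6\bar\ell\int_0^td_{j-1}(s)\,ds$, and $\sum_jd_j(\tau)\le e^{6\bar\ell\tau}\delta$.

By the Borel–Cantelli lemma, $\sigma_j$ is eventually equal to some $\sigma$, and $P(\sigma\le\tau)\le e^{6\bar\ell\tau}\delta$. For all large $j$, the process $N_k^{\sigma_j}$ on $(0,\sigma]$ is the original one with only the visit at $\sigma$ switched. Dominated convergence carries (A.6) over to this limit.

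Censor at $C\wedge\sigma$. The process $H$ is unchanged on $(0,\sigma]$, because it uses only earlier records. The limiting form of (A.6) is then the assertion. ∎

The second lemma chooses a full-data law under which the observed data reveal no more about $Z$ than they must.

**Lemma A.3.** *Under (C5) there is a full-data law $\tilde P$ satisfying (2.1), (2.2), (C1), (C2) and (C5) with the true parameters. It preserves the law of the observed data and the law of $\{R(t),Z(t),H(t)\}$ for each $t$. Moreover, suppose that $E\int R|g(t,Z,H)|\,dt<\infty$ and that $\int Rg\,dt$ is $\tilde P$-almost surely a function of the observed data. Then $g$ equals a function of $(t,H(t))$ almost everywhere on $\{R=1\}$.*

*Proof.* For a dyadic interval $\Delta=(t_\Delta,t'_\Delta]$ of $(0,\tau]$, let $A_\Delta$ be the event that $C\ge t'_\Delta$, no visit falls in $\Delta$, and $H$ has a constant value $H_\Delta$ on $\Delta$.

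Draw an independent label. It is empty with probability $1/2$ and equals each $\Delta$ with positive probability. On the event $E_\Delta=A_\Delta\cap\{\text{label}=\Delta\}$, replace the path of $Z$ on $\Delta$ by a fresh draw from its conditional law given $A_\Delta$ and $H_\Delta$. Generate the draw from an independent uniform variable $\zeta$. Call the resulting law $\tilde P$.

The observed data and the stated marginal laws are unchanged, so both rate models still hold. Left continuity is preserved, and the mean variation of $Z$ remains finite.

To check (C5), let $\mathcal G_s$ be generated by $\mathcal F_s$, $\zeta$ and the events $E_\Delta$ with $t_\Delta\le s$. The new covariate process is predictable for this filtration. Let $\bar\ell$ bound the original intensities. It is enough to prove

$$E[1_Q\{N_k(t)-N_k(s)\}]\le2\bar\ell\,(t-s)P(Q),\qquad Q\in\mathcal G_s,\ t>s .$$

Each such $Q$ is a countable disjoint union of sets of two kinds, with $Q_0\in\mathcal F_s\vee\sigma(\zeta)$ in each.

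- $Q=Q_0\setminus\bigcup_{t_\Delta\le s}E_\Delta$. Here $P(Q)\ge P(Q_0)/2$, and the bound follows.
- $Q=Q_0\cap E_\Delta$ with $t_\Delta\le s$. Here no visit occurs in $(s,s\vee t'_\Delta]$, and $Q_0\cap A_\Delta\in\mathcal F_{s\vee t'_\Delta}\vee\sigma(\zeta)$. The bound holds with $\bar\ell$.

Now suppose that $\int Rg\,dt$ is a function of the observed data. Compare the empty label with the label $\Delta$. On $A_\Delta$, the integral $\int_\Delta g\,dt$ has the same value for the original and the redrawn path. These two values are independent and identically distributed given $A_\Delta$ and $H_\Delta$, so they equal a function of $H_\Delta$.

For almost every $t<C$, the event $A_\Delta$ holds for all sufficiently short dyadic intervals $\Delta$ containing $t$. By Lebesgue's differentiation theorem, $g$ is almost everywhere a limit of functions of $(t,H(t))$. ∎

We now prove the theorem. For a scalar parameter $\gamma^\top\eta$, a *gradient* is a mean-zero, square-integrable function $\phi$ of the observed data such that $E(\phi s)=\gamma^\top\dot\eta$ along the submodels under consideration, where $s$ is the score. Vector gradients are defined coordinatewise.

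**Step 1: the elements of $\bar{\mathcal I}$ are gradients.** Take a regular submodel and bounded centered $a,c$. Let $\phi_\epsilon$ be (2.3) evaluated at the parameters of $P_\epsilon$. Then $E_\epsilon\phi_\epsilon=0$ and $\phi_\epsilon=\phi_0+\epsilon\dot\phi+O(\epsilon^2\Xi)$.

Centering removes the terms in $\dot\mu$ and $\dot\lambda$ from $E\dot\phi$, leaving $E\dot\phi=-\Gamma(w_{a,c})\dot\eta$. Quadratic-mean differentiability and bounded second moments give $E_\epsilon\phi_0=\epsilon E(\phi_0s)+o(\epsilon)$ and $E_\epsilon\dot\phi\to E\dot\phi$. Therefore $E(\phi_0s)=\Gamma(w_{a,c})\dot\eta$. Passing to $L^2$ limits proves the claim.

**Step 2: construction of submodels.** From now on we work under $\tilde P$ and apply Lemma A.1 to that law. Given $\dot\eta=(\dot\beta,\dot\theta)$ and bounded $\dot\mu,\dot\lambda$, put

$$g_1=\dot\beta^\top Z+\dot\mu,\qquad g_2=\dot\theta^\top V+\dot\lambda,\qquad \dot w=(\mu_0g_1,\lambda_0g_2).$$

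Let $S\in L^4$ have mean zero and satisfy

$$E\{SJ(w)\}=\langle\dot w,w\rangle\quad\text{for all }w\in\mathcal L_2. \tag{A.7}$$

We construct a regular submodel in this direction with score $E(S\mid\text{observed data})$.

Let $J_\epsilon$ be $J$ with $\mu_0$ and $\lambda_0$ replaced by $\mu_0e^{\epsilon g_1}$ and $\lambda_0e^{\epsilon g_2}$. The rate models at $\epsilon$ say that $J_\epsilon(w)$ has mean zero for all bounded $w$. Uniformly over $\sup|w|\le1$,

$$J_\epsilon(w)=J(w)-\int R\sum_kw_k\dot w_k(\epsilon+\epsilon^2g_k/2)\,dt+O(\epsilon^3).$$

The functional $w\mapsto E\int R\sum_kw_k\dot w_k(S+g_k/2)\,dt$ is bounded on $\mathcal L_2$. By Lemma A.1 it equals $E\{S'J(w)\}$ for some mean-zero $S'\in L^2$. Put $S_\epsilon=\epsilon S+\epsilon^2S'$. The terms of orders $\epsilon$ and $\epsilon^2$ cancel, so $E\{(1+S_\epsilon)J_\epsilon(w)\}=O(|\epsilon|^3)$ uniformly over $\sup|w|\le1$.

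The event $\{|S_\epsilon|>1/2\}$ has probability $O(\epsilon^4)$. Hölder's inequality then gives $E(\Xi|S_\epsilon|1\{|S_\epsilon|>1/2\})=O(|\epsilon|^3)$. Let $Q_\epsilon$ have density proportional to $1+S_\epsilon1\{|S_\epsilon|\le1/2\}$. It has three properties.

- Its density is $1+\epsilon S+o(\epsilon)$ in $L^2$.
- The density varies by a factor of at most 3, so the intensity bound increases by a factor of at most 3.
- It satisfies $\sup_{|w|\le1}|E_{Q_\epsilon}J_\epsilon(w)|=O(|\epsilon|^3)$.

The last property says that $\delta=O(|\epsilon|^3)$ in Lemma A.2, when $m_1,m_2$ are the model rates at $\epsilon$. That lemma produces a law in the model within total variation $O(|\epsilon|^3)$ of $Q_\epsilon$, and hence within Hellinger distance $o(\epsilon)$. It adds at most one visit, so (C1) and (C2) hold uniformly. Taking conditional expectations of the density of $Q_\epsilon$ shows that the observed-data laws are differentiable in quadratic mean with the stated score.

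By (A.7), the pairs $(s,\dot\eta)$ constructed in this way form a linear space $\mathcal T$.

**Step 3: there are no other gradients.** Let $\phi$ be a gradient of $\gamma^\top\eta$ relative to $\mathcal T$, and let $S_0$ be bounded with mean zero. By (A.1), $E\{S_0J(w)\}=\langle w^0,w\rangle$ for some bounded pair $w^0$. Then $S=S_0-\mathcal S(w^0)$ belongs to $L^4$ and satisfies (A.7) with $\dot w=0$. Hence

$$E(\phi S_0)=E\{\phi\,\mathcal S(w^0)\}=\langle\mathcal S^*\phi,w^0\rangle=E\{S_0J(\mathcal S^*\phi)\}.$$

Since $S_0$ is arbitrary, $\phi=J(w)$ with $w=\mathcal S^*\phi\in\mathcal L_2$.

Next take $S=\mathcal S(\dot w)$ in (A.7). This gives $\langle w,\dot w\rangle=\gamma^\top\dot\eta$ in every direction. Varying $\dot\mu$ and $\dot\lambda$ shows that $w_1$ and $w_2$ are centered. Varying $\dot\eta$ shows that $\Gamma(w)=\gamma^\top$.

The integrals with respect to $dN$ and $dO$ in $J(w)$ are observed, and so is $\phi$. Therefore $\int R(\mu_0w_1+\lambda_0w_2)\,dt$ is observed. By Lemma A.3, $c=(\mu_0w_1+\lambda_0w_2)/\lambda_0$ is a function of $(t,H(t))$. With $a=w_1/\lambda_0$ we conclude that

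$$\phi=J(w_{a,c}),\qquad \Gamma(w_{a,c})=\gamma^\top, \tag{A.8}$$

where $a$ and $c$ are centered and square integrable.

**Step 4: conclusion.** Assume (C3). Step 1, (A.8) and the truncation argument that ends the proof of Theorem 3.1 show that the gradients of $\eta$ are exactly the elements of $\bar{\mathcal I}$. The gradient of smallest norm is therefore $\varphi$.

The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a linear tangent set, the limit law of a regular estimator is a convolution with the centered normal law whose variance is that of the smallest gradient. Applied to $\beta$, it gives the lower bound. Theorem 3.1(ii), Step 1 and Le Cam's third lemma show that $\hat\eta$ is regular. This proves (i).

For (ii), the two properties in (C3a) imply that, for all centered $a$ and $c$,

$$\Gamma(w_{a,c})(u,v)=\int\lambda_0E\big[R\{\mu_0a\,(u^\top Z-v^\top V)+c\,v^\top V\}\big]\,dt=0.$$

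Since $\gamma^\top(u,v)\ne0$, (A.8) shows that $\gamma^\top\eta$ has no gradient. By the Riesz representation theorem, $\mathcal T$ must then contain pairs with $\|s\|\le1/2$ and $\gamma^\top\dot\eta$ arbitrarily large.

For such a pair, the Hellinger bound gives $\limsup_n\mathrm{TV}(P_0^n,P_{1/\sqrt n}^n)\le1/4$. Suppose $T_n$ were regular. Choose $M$ so that its limit law gives $(-M,M)$ probability above $0.9$, and take $\gamma^\top\dot\eta>2M$. For large $n$, the event $\{\sqrt n|T_n-\gamma^\top\eta_0|<M\}$ has probability above $0.9$ under $P_0^n$ and below $0.1$ under $P^n_{1/\sqrt n}$. This contradicts the total variation bound. ∎

### Proof of Proposition 3.3

Let $\chi$ be either function in (C3), and suppose that $u$ and $v=(v_0,v_1,v_2)$ have both properties listed there. As $t\downarrow0$, the probability of a visit before $t$ tends to zero. So $X(t)$ and $W(t)$ both converge in probability to $W(0)$.

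The first property then makes $\chi\{v_0^\top Z_b+(v_1+v_2)^\top W(0)\}$ an $L^1$ limit of constants. Hence $v_0=0$ and $v_1=-v_2$. It follows that $E_t[\chi\{v_2^\top(W-X)\}\mid X(t)]$ equals a constant $\kappa_t$ for almost every $t$.

Suppose $v_2\ne0$, and take such a time $t$ at which the second assumption holds. Let $m$ be the maximum of $v_2^\top x$ over the support of $X(t)$. Then $v_2^\top W(t)\le m$, and $\nu_t\{y:v_2^\top y<m\}>0$. Letting $v_2^\top X(t)$ approach $m$ gives

$$\kappa_t\le\chi(0)-\int\{\chi(0)-\chi(v_2^\top y-m)\}\,d\nu_t(y)<\chi(0).$$

The same argument at the minimum gives $\kappa_t>\chi(0)$, a contradiction. Thus $v=0$.

The second property now says that $u^\top Z(t)$ is nonrandom for almost every $t$. Letting $t\downarrow0$ gives $u=0$. ∎

## References

Alfonsi, A., Labart, C., and Lelong, J. (2016). Stochastic local intensity loss models with interacting particle systems. *Mathematical Finance*, 26, 366–394.

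Cao, H., Churpek, M. M., Zeng, D., and Fine, J. P. (2015). Analysis of the proportional hazards model with sparse longitudinal covariates. *Journal of the American Statistical Association*, 110, 1187–1196.

Carrasco, M., and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16, 797–834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34, 305–334.

Cortese, G., and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

Hessellund, K. B., Xu, G., Guan, Y., and Waagepetersen, R. (2022). Semiparametric multinomial logistic regression for multivariate point pattern data. *Journal of the American Statistical Association*, 117, 1500–1515.

Honoré, B. E., and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

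Li, S., Sun, Y., Huang, C.-Y., Follmann, D. A., and Krause, R. (2016). Recurrent event data analysis with intermittently observed time-varying covariates. *Statistics in Medicine*, 35, 3049–3065.

Lin, D. Y., Wei, L. J., Yang, I., and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. *Journal of the Royal Statistical Society, Series B*, 62, 711–730.

Lyu, T., Luo, X., Huang, C.-Y., and Sun, Y. (2021a). Additive rates model for recurrent event data with intermittently observed time-dependent covariates. *Statistical Methods in Medical Research*, 30.

Lyu, T., Luo, X., and Sun, Y. (2021b). Additive-multiplicative rates model for recurrent event data with intermittently observed time-dependent covariates. *Journal of Data Science*, 19.

Mantel, N., and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *Journal of the National Cancer Institute*, 22, 719–748.

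Smith, B. B., et al. (2022). Semi-parametric sensitivity analysis for trials with irregular and informative assessment times. arXiv:2204.11979.

Sun, Y., McCulloch, C. E., Marr, K. A., and Huang, C.-Y. (2021). Recurrent events analysis with data collected at informative clinical visits in electronic health records. *Journal of the American Statistical Association*, 116, 594–604. arXiv:2004.12234.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S., Shao, J., and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24, 1097–1116.

Yiu, S., and Su, L. (2023). Accommodating informative visit times for analysing irregular longitudinal data: a sensitivity analysis approach with balancing weights estimators. arXiv:2305.16018.
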